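# A Short Proof of Logarithmic Regret for Staged Multi-armed Bandits with Feedback-Determined Means or Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kanoun, Tekin, Atienza and van der Schaar state an explicit logarithmic regret bound for Feedback Adaptive Learning (FAL), their algorithm for staged multi-armed bandits. We prove this bound for rewards in $[0,1]$, under their assumptions and either of two further conditions. The algorithm and its parameters are unchanged, and the factor counting the states disappears. The first condition is that, on the histories followed by the benchmark, the stage and the latest feedback determine the mean rewards. The earlier argument for bounds of this type uses this condition tacitly, and we replace its stage-by-stage conditioning with one application of Markov's inequality. The second condition is that the stage and the latest feedback determine the available actions, and that the reward gap holds on all histories. The means may then depend on the whole history. Some further condition is needed: a two-stage example satisfies the printed assumptions and violates the printed bound.

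**Index Terms**—Staged multi-armed bandits, Online learning, Regret, Forced exploration, Martingales.

## 1 Introduction

A stream scheduler makes several decisions for each batch of data and receives feedback between them. Kanoun *et al.* [1] model this as a staged multi-armed bandit. Their algorithm, FAL, keeps one sample mean for each combination of stage, latest feedback and action. Their Theorem 1 bounds its regret against a myopic benchmark by an explicit logarithmic function of the number of rounds.

The cost of exploration can be read off FAL's counters, so the work lies in showing that exploitation rarely selects a wrong action. Two features complicate this. A wrong action changes the data seen by later stages, and each sample mean pools observations from different histories. Our contributions, all for rewards in $[0,1]$, are the following.

- When the pooled benchmark histories have the same means (Condition A), we control all stages and rounds together in one paragraph. This is our replacement for the earlier argument.
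- When the pooled histories have the same available actions and all satisfy the gap bound (Condition B), we obtain the same regret bound using only the common *ranking* of actions assumed in [1]. The earlier argument does not apply in this case.
- We show that the theorem, read literally, is false when neither condition is imposed. What we prove is therefore the statement of [1] with a missing hypothesis supplied in either of two ways.

Section 2 compares our proof with earlier work. Sections 3 and 4 give the model and the benchmark. Section 5 states and proves the theorem, Section 6 gives the counterexamples, and Section 7 concludes.

## 2 Motivation

### 2.1 Related Work

The proof in [1] is placed in a supplement that was not available to us. The closest proof we know is that of Tekin and van der Schaar [2, Theorem 1] for eTutor, a predecessor of FAL with the same form of benchmark and exploration threshold. We keep two of its ideas: separating exploration from exploitation, and noting that correct earlier decisions keep later samples on the benchmark's histories. Their work on episodic bandits [3] analyzes a different, confidence-bound algorithm, in a model where the step, state and action determine the means. Logarithmic forced exploration for ordinary bandits is studied by Vakili *et al.* [4].

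Our only external tool is Hoeffding's lemma [5]. Iterating it and stopping the resulting supermartingale are classical techniques [6], [7].

Allesiardo *et al.* [8] use a random sampling order to protect comparisons against drifting means; see also the recent work [9] on shifting means. The algorithm of [8] shuffles complete passes through the actions, whereas FAL's counters can move far apart. For a fixed threshold, FAL's sampling rule is the truncated design of Blackwell and Hodges [10], in its multinomial form [11]. We handle it by combining the classical reflection of random-walk excursions with an elementary case of the contraction principle for random signs [12]. Both steps are proved below.

### 2.2 Benefits of Stopping at the First Mistake

The proof in [2] sorts the rounds into families for each stage and defines an accuracy event for each stage. It bounds the failure of each event by a sum over rounds, conditionally on the events of all earlier stages, and combines the results by the chain rule.

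We instead stop the process at its first wrong exploitation. All samples collected by then come from the benchmark's histories, so a single potential can cover every stage. The families of rounds, the conditioning on accuracy events, the chain rule and the sum over rounds are no longer needed.

The concentration step in [2] compares a pooled sample mean with the expected reward of one particular benchmark history. That step presupposes bounded rewards and a common mean for the pooled samples. Condition A makes the common mean explicit.

## 3 System Model

Each round has $l_{\max}$ stages. It begins with a feedback $f_0$, drawn from a fixed distribution independently of earlier rounds. Before stage $i$ the learner has seen the *history*
$$h=(f_0,a_1,f_1,\dots,a_{i-1},f_{i-1}).$$
It selects $a_i$ from a nonempty set $\mathcal A(h)\subseteq\bar{\mathcal A}_i$ of available actions. In [1], these are the joint actions that assign *null* to every stream already dropped.

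The next feedback $f_i\in\bar{\mathcal F}_i$ and the reward of the first $i$ stages are then drawn, with fresh randomness, from a law depending only on $(h,a_i)$. The mean of this reward is the *ex-ante reward* $y(h,a_i)$. The reward of the round is the one obtained after the last stage.

All action and feedback sets are finite. We put
$$A_{\max}=\max_{1\le i\le l_{\max}}|\bar{\mathcal A}_i|,\qquad F_{\max}=\max_{0\le i\le l_{\max}}|\bar{\mathcal F}_i|,\qquad K=l_{\max}F_{\max}A_{\max}.$$
In [1] the feedback law depends on the history through a state with $X$ possible values. We use only that $X\ge1$.

Rewards take values in $[0,1]$. The text of [1] normalizes only their means, but Section 6.2 shows that bounded means do not suffice.

## 4 The Staged Learning Problem

The *Best First* (BF) benchmark selects at history $h$ the available action $a^*(h)$ that maximizes $y(h,\cdot)$. This action is unique under Assumption 2 below. A *BF history* is one in which every action was selected in this way. We say that $h$ has *gap at least* $\Delta$ if
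$$y(h,a^*(h))-y(h,b)\ge\Delta\qquad\text{for all } b\in\mathcal A(h)\setminus\{a^*(h)\}. \tag{1}$$
The *cell* $(i,f)$ is the set of histories before stage $i$ whose latest feedback is $f$.

**Definition of the regret:** $\mathrm E[R(n)]$ is the expected total reward of BF in $n$ rounds minus that of the learner.

## 5 Feedback Adaptive Learning and Its Regret

FAL has parameters $D>0$ and $0<\delta<1$. For each of the at most $K$ triples $(i,f,a)$ it keeps a counter $T_{i,f,a}$ and a sample mean $\hat y_{i,f,a}$, both initially zero. Write
$$m_\rho=\lceil D\log(\rho/\delta)\rceil .$$
In round $\rho$, at a history $h$ in cell $(i,f)$, it acts as follows [1, Algorithm 2].

1. Form $\mathcal U=\{a\in\mathcal A(h):T_{i,f,a}<m_\rho\}$.
2. If $\mathcal U\ne\emptyset$, *explore*. Select $a$ uniformly at random from $\mathcal U$, include the resulting reward in $\hat y_{i,f,a}$, and increase $T_{i,f,a}$ by one. Finish the round by any rule, with no further updates.
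3. If $\mathcal U=\emptyset$, *exploit*. Select an available action with the largest $\hat y_{i,f,a}$ and go to the next stage. Ties are broken by a fixed order or at random.

A *mistake* is an exploitation that selects an action other than $a^*(h)$.

**The regret of FAL:** In our notation, the two assumptions of [1] are the following.

**Assumption 1.** The state is the latest feedback. For histories $h,h'$ in the same cell $(i,f)$, the functions $y(h,\cdot)$ and $y(h',\cdot)$ have the same maximizers on every nonempty subset of $\bar{\mathcal A}_i$.

**Assumption 2.** For every history and every such subset, the maximizer is unique.

We also need one of two conditions, each involving a number $\Delta\in(0,1]$.

**Condition A.** BF histories in the same cell have the same ex-ante rewards, and every BF history has gap at least $\Delta$.

**Condition B.** Histories in the same cell have the same available actions, and every history has gap at least $\Delta$.

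The first part of Condition B holds, for example, whenever the latest feedback reveals which streams have been dropped.

**Theorem 1.** *Let the rewards lie in $[0,1]$, let Assumptions 1 and 2 hold, and let Condition A or Condition B hold. Put $\beta=\sum_{t\ge1}t^{-2}$, and run FAL with $D=4/\Delta^2$ and $\delta=(2\beta Kn)^{-1/2}$. Then*
$$
\begin{aligned}
\mathrm E[R(n)]&\le K\big(D\log(n/\delta)+2\big)\\
&\le 1+KDX\log(2\beta K)+3KDX\log n .
\end{aligned}\tag{2}
$$
*In particular, $\mathrm E[R(n)]/n\to0$.*

For $\Delta=\Delta_{\min}$, the last expression is exactly the bound of [1]. That paper leaves the precise definition of $\Delta_{\min}$ to its supplement, and we read it as the smallest difference in (1). The minimum may range over all histories, as Assumption 2 does, or over BF histories only, as in [2]. Under Condition A our proof allows either choice. Under Condition B we claim the result only for the first.

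### 5.1 Reduction to counting mistakes

We will show that, under either condition,
$$\mathrm E[\text{number of rounds }\rho\le n\text{ containing a mistake}]\le K. \tag{3}$$

To see that this proves the theorem, run BF and FAL with the same environmental randomness. In a round with no exploration and no mistake they receive the same reward, and any other round costs at most one. Each exploration increases a counter, and no counter exceeds $m_n$, so at most $Km_n$ rounds explore. Thus, with $L=D\log(n/\delta)$,
$$\mathrm E[R(n)]\le Km_n+K\le K(L+2).$$
Now $2L=D\log(2\beta K)+3D\log n$, and $L\ge2$ because $D\ge4$ and $2\beta>e$. Hence $K(L+2)\le2KXL$, which gives (2).

Both proofs of (3) use Hoeffding's lemma [5]: *if $Z$ has mean zero and takes values in an interval of length one, then $\mathrm E e^{\lambda Z}\le e^{\lambda^2/8}$ for all real $\lambda$.*

Suppose that over finitely many rounds we collect a random number $N$ of terms, with sum $M$. Suppose also that each term's inclusion is decided before its value is revealed, and that it satisfies the lemma's hypotheses given everything revealed until then. Each term multiplies $\exp(\lambda M-\lambda^2N/8)$ by a factor of conditional mean at most one. Therefore
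$$\mathrm E\exp(\lambda M-\lambda^2N/8)\le1. \tag{4}$$

### 5.2 Common means: one stopped potential

*Proof of (3) under Condition A.* For a triple $\nu=(i,f,a)$, let $y_\nu$ be the common value of $y(h,a)$ on the BF histories of the cell, or zero if there are none. Stop FAL at its first mistake, or after round $n$ if it has made none. At that moment, form
$$\Phi=\sum_\nu\exp\Big(T_\nu\big(2\Delta|\hat y_\nu-y_\nu|-\Delta^2/2\big)\Big).$$
Within its round, an exploration is preceded only by exploitations. So every sample collected for $\nu$ before the stop comes from a BF history and has conditional mean $y_\nu$. Applying (4) with $M=T_\nu(\hat y_\nu-y_\nu)$, $N=T_\nu$ and $\lambda=\pm2\Delta$ gives $\mathrm E\Phi\le2K$.

If the stop is caused by a mistake, then by (1) either the selected action or the best action has $|\hat y_\nu-y_\nu|\ge\Delta/2$. Both have $T_\nu\ge D\log(1/\delta)$, so $\Phi\ge e^{T_\nu\Delta^2/2}\ge\delta^{-2}$. By Markov's inequality, this has probability at most $2K\delta^2<1/n$. The expectation in (3) is therefore less than one. ∎

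This completes the proof of Theorem 1 in the setting of the earlier argument.

### 5.3 Common action sets: a reflection

Under Condition B, the samples of a poor action may happen to come from more rewarding histories than those of the best action. We control this effect through the symmetry of FAL's random choice.

*Proof of (3) under Condition B.* Fix a cell $(i,f)$. By Assumptions 1 and 2, all its histories have the same best action $a$. Fix another available action $b$ and a round $\rho$, put $m=m_\rho$, and omit the subscripts $i,f$. It suffices to show that
$$\Pr(\text{FAL exploits } b \text{ in this cell in round }\rho)\le\delta/\rho. \tag{5}$$
Indeed, summing over triples and rounds gives at most $K\delta\sum_{\rho\le n}1/\rho$. By Cauchy–Schwarz this is at most $K\delta\sqrt{\beta n}=\sqrt{K/2}\le K$.

**Decomposition.** The statistics of stages before $i$ never use data from later stages. Condition on the randomness used before stage $i$ in all rounds. This fixes the rounds $t$ in which FAL reaches the cell without having explored in that round, together with their histories $h_t$. The randomness of stage $i$ is unaffected.

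Call a round $t<\rho$ a *step* if it explores $a$ or $b$ in this cell. Put $\epsilon_t=1$ for $a$ and $\epsilon_t=-1$ for $b$, and let $Y_t$ be the sampled reward. A step is *free* if both actions belong to $\mathcal U$, and *forced* otherwise. There are at most $2m$ steps. Define
$$g_t=y(h_t,a)-y(h_t,b)\ge\Delta,\qquad c_t=\frac{y(h_t,a)+y(h_t,b)-1}{2}\in[-\tfrac12,\tfrac12].$$
Given the earlier rounds and the fact that $t$ is a step, $\epsilon_t$ is a fair sign at a free step and is known at a forced step. Hence $Z_t=\epsilon_t(Y_t-\frac12)\in[-\frac12,\frac12]$ has conditional mean $g_t/2$ at a free step and $g_t/2+\epsilon_tc_t$ at a forced step.

Let $M$ be the sum of the $Z_t$ minus their conditional means, and put
$$V=\sum_{t\text{ forced}}\epsilon_tc_t,\qquad G=\frac12\sum_{t\text{ free}}\epsilon_t .$$
By (4), both $\mathrm E e^{\lambda M}$ and $\mathrm E e^{\lambda G}$ are at most $e^{\lambda^2m/4}$. On the event in (5), both counters equal $m$, so
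$$0\ge m(\hat y_a-\hat y_b)=\sum_tZ_t\ge m\Delta+M+V. \tag{6}$$

**Reflection.** Cut the steps into *excursions* at the returns of $T_a-T_b$ to zero; the last excursion may be unfinished. Let $V_j$ and $G_j$ be the contributions of excursion $j$ to $V$ and $G$.

A forced step selects the action with the smaller counter. So in a positive excursion with $k$ forced steps, all $k$ have sign $-1$. The excursion ends at a nonnegative value, which gives $2G_j\ge k$. Negative excursions are symmetric, and in both cases
$$|V_j|\le k/2\le|G_j|.$$

Each possible sequence of actions explored in the cell before round $\rho$ has probability $\prod1/|\mathcal U|$, with one factor per exploration. Exchange $a$ and $b$ within one excursion. This exchanges their counters during that excursion and changes no counter otherwise. Since both actions are available at every visit, the result is another possible sequence with the same sizes $|\mathcal U|$, and hence the same probability. It has the same excursions and the same free steps, and only the signs of that excursion's $V_j$ and $G_j$ are reversed. Averaging over all subsets of excursions to exchange gives
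$$\mathrm E e^{\lambda V}=\mathrm E\prod_j\cosh(\lambda V_j)\le\mathrm E\prod_j\cosh(\lambda G_j)=\mathrm E e^{\lambda G}\le e^{\lambda^2m/4}.$$

By Markov's inequality and Cauchy–Schwarz,
$$\Pr(M+V\le-m\Delta)\le e^{-m\Delta^2/2}\big(\mathrm E e^{-\Delta M}\,\mathrm E e^{-\Delta V}\big)^{1/2}\le e^{-m\Delta^2/4}\le\delta/\rho .$$
Using (6) and removing the conditioning proves (5). ∎

## 6 Counterexamples

### 6.1 Assumptions 1 and 2 alone do not suffice

Take one stream and two stages, each with actions *null* and $b$. The initial feedback is *light* with probability $q=n^{-1/2}$ and *heavy* otherwise. All later feedbacks are constant. If the round is heavy and $a_1=b$, the stream misses its deadline, and only *null* is available at stage 2. Otherwise both actions are available.

The reward is deterministic and equals
$$\tfrac18\big(6\cdot\mathbf 1\{\text{light}\}+\mathbf 1\{a_1=b\}+\mathbf 1\{a_2=\textit{null}\}\big).$$
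The reward after stage 1 is this expression with $a_2=\textit{null}$.

Assumptions 1 and 2 hold, and every gap equals $1/8$. BF plays $(b,\textit{null})$, which is always available and earns the largest reward possible for the given initial feedback. The numbers $K$, $D$ and $X$ do not depend on $n$, so the right side of (2) is $O(\log n)$.

With probability at least $1-3m_nq=1-o(1)$, the first $3m_n$ rounds are heavy. Suppose this happens. At most $2m_n$ of these rounds explore at stage 1, and the others exploit $b$ there. Hence *null* receives at least $m_1$ samples of value $1/4$ at stage 2.

Since $\log n\le2\log(1/\delta)$, we have $m_n\le3m_1$. From then until round $n$, the stage-2 estimate of *null* is therefore at most $\frac13\cdot\frac14+\frac23=\frac34$. Every stage-2 sample of $b$ equals $7/8$. So every later light round either explores or loses $1/8$, and for large $n$,
$$\mathrm E[R(n)]\ge\tfrac18(1-3m_nq)\big((n-3m_n)q-Km_n\big)=\big(\tfrac18-o(1)\big)\sqrt n .$$
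This exceeds the right side of (2).

### 6.2 Bounded means do not suffice

Take one stage, constant feedback and two actions. One action always pays $1/2$. The other pays $n^2$ with probability $n^{-2}$ and zero otherwise, so its mean is one. With probability at least $1-1/n$, FAL never sees the large payment, and every exploitation selects the worse action. The expected regret is then $(\frac12-o(1))n$, although both means lie in $[0,1]$.

## 7 Conclusion

For rewards in $[0,1]$, the regret bound of [1] holds without its factor $X$ once Condition A or Condition B is added to its assumptions. Under Condition A, which the earlier argument uses tacitly, the proof consists of counting explorations and bounding one stopped potential. Under Condition B, a reflection shows that a common ranking of the actions is enough. Without either condition, the bound can fail.
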